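\documentclass[reqno,12pt]{amsart}
\usepackage{enumerate,amssymb,amsmath,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tA}{\widetilde A}

\begin{document}
\title[Moderate deviations at all gains and all scales]
{Moderate Deviations for a Stochastic Approximation Process at All Gains and All Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recursion $X_{n+1}=X_n+\frac{b}{n+1}[g(X_n)+U_{n+1}]$ in $\rr^d$ with martingale difference errors. Let $x^*$ be a stable zero of $g$, and let $a$ be the smallest real part of an eigenvalue of $-bDg(x^*)$. Shi, Yin and Miao obtained a moderate deviation principle for $d=1$, bounded errors, $a>1$ and a restricted range of scales. We treat every $a>0$ and every moderate scale $\rho_n\to0$, and we allow unbounded errors. For $d=1$ the speed is $n\rho_n^2$, $n\rho_n^2/\log\rho_n^{-2}$ or $n\rho_n^{1/a}$, according as $a>1/2$, $a=1/2$ or $a<1/2$. In the first two cases the rate function is quadratic. In the third it need not exist, but it does exist, and has the form $c_\pm|z|^{1/a}$, if $X_n$ satisfies a large deviation principle. Under local assumptions, exponential consistency of $X_n$ is necessary and sufficient for these speeds to be valid at all scales. In particular, we find exactly the gains and scales for which the limit of Shi, Yin and Miao holds.
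\end{abstract}

\keywords{Stochastic approximation; moderate deviation principle; critical gain; martingale difference.}
\subjclass[2020]{62L20, 60F10}
\maketitle

\section{Introduction}

The procedure of Robbins and Monro \cite{RM} locates a zero $x^*$ of a function $g$ whose values can only be observed with error. With the classical harmonic steps it reads
\begin{equation}\label{sa}
X_{n+1}=X_n+\frac{b}{n+1}\big[g(X_n)+U_{n+1}\big],\qquad X_0=x_0\in\rr^d .
\end{equation}
Here $b>0$ is the gain, $g:\rr^d\to\rr^d$ is measurable, and the errors $(U_n)_{n\ge1}$ are adapted to a filtration $(\FF_n)_{n\ge0}$. Put
$$
A=-bDg(x^*),\qquad a=\min\{\operatorname{Re}\lambda:\ \lambda\text{ is an eigenvalue of }A\}.
$$
The typical fluctuations fall into three regimes. They are Gaussian of order $n^{-1/2}$ if $a>1/2$ (Sacks \cite{Sa}), Gaussian with an extra logarithmic factor if $a=1/2$, and of order $n^{-a}$, up to logarithms, if $0<a<1/2$. Zhang \cite{Zh} describes all three for a general matrix $A$.

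Large deviation estimates for \eqref{sa} go back to Woodroofe \cite{Wo} and to Koml\'os and R\'ev\'esz \cite{KR}; see also Shi, Yu and Miao \cite{SYuM}. Concentration inequalities are given by Frikha and Menozzi \cite{FM} and by Kong and Srikant \cite{KS}. Moderate deviations concern events $\{|X_n-x^*|>\rho_n\}$ where $\rho_n$ tends to zero but dominates the typical fluctuations. For recursions with a small constant step on a finite time horizon they were studied by Dupuis and Johnson \cite{DJ}.

The work closest to ours is that of Shi, Yin and Miao \cite{SYM}, which extends an earlier result of Miao and Dong for i.i.d.\ errors (see the account in \cite{SYM}). It takes $d=1$ and bounded martingale differences with conditional variance $\sigma^2$, and sets
$$
h_n=\Big(b^2\sum_{k=1}^{n+1}\frac1{k^2}\prod_{j=k+1}^{n+1}\Big(1-\frac aj\Big)^2\Big)^{-1/2}.
$$
Its main theorem states that
\begin{equation}\label{old}
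\lim_{n\to\infty}\frac1{b_n^2}\log\pp\big(h_n|X_{n+1}-x^*|>rb_n\big)=-\frac{r^2}{2\sigma^2}\qquad\text{for all }r>0,
\end{equation}
provided that $a>1$, $b_n\to\infty$ and $b_n=O(n^{1/(2+2\gamma)})$ for some $\gamma>0$.

The present paper covers all $a>0$, all moderate scales and all dimensions. One consequence is that, under the remaining assumptions of \cite{SYM}, the limit \eqref{old} holds \emph{if and only if}
\begin{equation}\label{iff}
a>\tfrac12\ \text{ and }\ b_n=o(\sqrt n),\qquad\text{or}\qquad a=\tfrac12\ \text{ and }\ \log b_n=o(\log n).
\end{equation}
We also find what replaces \eqref{old} at the other moderate scales. The answer reflects a competition between two ways of producing a deviation of size $\rho$. Many small errors do so at an exponential cost of order $n\rho^2$. A displacement of order one at time $n\rho^{1/a}$ does so at a cost of order $n\rho^{1/a}$. The second way is cheaper when $a<1/2$, and then the rate depends on more than the variance of the errors. Our proofs restart the recursion at a time adapted to this competition and linearize only after that time.

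Section 2 contains the statements, beginning with two auxiliary theorems, and Section 3 contains the proofs. The letters $c,C$ stand for positive constants that can change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $t^M=e^{M\log t}$ for a matrix $M$. The large deviation principle (LDP) is understood as in \cite{DZ}, always with a good rate function.

\section{Main results}

We impose the following local conditions. In them $r_0,K$ are positive constants, $\Gamma$ is a deterministic positive semidefinite matrix, and $\omega$ is a nondecreasing function with $\omega(0+)=0$.
\begin{enumerate}[(C1)]
\item For $n\ge1$, almost surely on $\{|X_n-x^*|\le r_0\}$,
$$
\ee\big[e^{|U_{n+1}|/K}\,\big|\,\FF_n\big]\le2\qquad\text{and}\qquad\ee[U_{n+1}\,|\,\FF_n]=0 .
$$
\item On the same event,
$$
\big\|\ee[U_{n+1}U_{n+1}^\top\,|\,\FF_n]-\Gamma\big\|\le\omega\big(|X_n-x^*|+1/n\big).
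$$
\item The function $g$ is differentiable at $x^*$, $g(x^*)=0$ and $a>0$. If $a\le1/2$, then moreover, for some $\eta\in(0,1]$,
$$
bg(x)=-A(x-x^*)+O(|x-x^*|^{1+\eta})\qquad\text{as }x\to x^* .
$$
\end{enumerate}
The behaviour away from $x^*$ enters through \emph{exponential consistency}:
\begin{equation}\label{E}\tag{E}
\limsup_{n\to\infty}\frac1n\log\pp(|X_n-x^*|>\eps)<0\qquad\text{for every }\eps>0 .
\end{equation}
Our first theorem gives a sufficient condition for it.

\begin{thm}\label{T1}{\bf(Exponential inequality)}
Suppose that for some $K_1,K_2>0$ and all $x\in\rr^d$,
\begin{equation}\label{sector}
\langle x-x^*,g(x)\rangle\le-K_1|x-x^*|^2,\qquad|g(x)|\le K_2|x-x^*| .
\end{equation}
Let $a_\infty=\liminf_{|x|\to\infty}\big(-b\langle x-x^*,g(x)\rangle/|x-x^*|^2\big)$, and let $p\ge1$ satisfy $pa_\infty>1$. If $(U_n)_{n\ge1}$ are martingale differences with $\ee[\exp(|U_{n+1}/K|^p)\,|\,\FF_n]\le2$ for all $n\ge0$, then \eqref{E} holds. In particular, \eqref{sector} implies \eqref{E} for bounded martingale differences.
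\end{thm}

\begin{rem}
The case of bounded errors with $d=1$ is \cite[Theorem 2.1]{SYM}. As there and in \cite{SYuM}, whose method derives from \cite{KR}, we restart the recursion at a time $\delta n$. The threshold $1/p$ for $a_\infty$ cannot be lowered. Take $d=b=1$, $x_0=0$, $g(x)=-ax$ with $a<1/p$, and symmetric i.i.d.\ errors with $\pp(|U_1|>t)=e^{-t^p}$. The coefficient of $U_1$ in $X_n$ is of order $n^{-a}$, so $\pp(|X_n|>1)\ge\frac12\exp(-Cn^{pa})$ by symmetry.
\end{rem}

For a positive semidefinite matrix $V$ put
$$
I_V(z)=\sup_{\theta\in\rr^d}\big\{\langle\theta,z\rangle-\tfrac12\theta^\top V\theta\big\},
$$
which equals $\frac12z^\top V^{-1}z$ if $V$ is invertible. The next theorem handles the linear part of the restarted recursion.

\begin{thm}\label{T2}{\bf(Moderate deviations for weighted sums of the errors)}
Assume {\rm(C1)--(C3)} and \eqref{E}. Let $v_n\to\infty$, and let $m_n<n$ be integers with $m_n/v_n\to\infty$. Let $B_{k,n}$, $m_n<k\le n$, be deterministic $d\times d$ matrices such that
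$$
v_n\max_k\|B_{k,n}\|\to0,\quad v_n\sum_k\|B_{k,n}\|^2=O(1),\quad v_n\sum_kB_{k,n}\Gamma B_{k,n}^\top\to V .
$$
Then $\sum_kB_{k,n}U_k$ satisfies the LDP with speed $v_n$ and rate function $I_V$.
\end{thm}

\begin{rem}
This is a variant of known moderate deviation principles for martingales; compare Dembo \cite{De} and \cite[Theorem 2.2]{SYM}.
\end{rem}

We turn to the main results. Let $\nu$ be the size of the largest Jordan block of $A$ whose eigenvalue has real part $a$. To a sequence $\rho_n\in(0,1)$ we attach the speed
\begin{equation}\label{speed}
v_n=\begin{cases}
n\rho_n^2,&a>1/2,\\
n\rho_n^2\big/(\log\rho_n^{-2})^{2\nu-1},&a=1/2,\\
n\rho_n^{1/a},&a<1/2 .
\end{cases}
\end{equation}
We call $(\rho_n)$ a \emph{moderate scale} if $\rho_n\to0$ and $v_n\to\infty$. No monotonicity or regularity is required.

Put $q=0$ if $a>1/2$ and $q=2\nu-1$ if $a=1/2$. In these two cases define
\begin{equation}\label{V}
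V=\lim_{T\to\infty}\frac{b^2}{T^q}\int_0^T\Phi(s)\Gamma\Phi(s)^\top ds,\qquad\Phi(s)=e^{-s(A-\Id/2)} .
\end{equation}
This is the covariance matrix in the central limit theorems of \cite{Zh}. For $a=1/2$ the limit exists because the entries of the integrand are linear combinations of functions $s^je^{\lambda s}$ with $\operatorname{Re}\lambda<0$, or with $\operatorname{Re}\lambda=0$ and $j\le2\nu-2$.

\begin{thm}\label{T3}{\bf(Moderate deviation principle for $a\ge1/2$)}
Assume {\rm(C1)--(C3)} and $a\ge1/2$. Then \eqref{E} holds if and only if, for every moderate scale $(\rho_n)$, the sequence $(X_n-x^*)/\rho_n$ satisfies the LDP with speed \eqref{speed} and rate function $I_V$, where $V$ is given by \eqref{V}.
\end{thm}

For $a<1/2$, let $P$ be the real spectral projection of $A$ associated with the eigenvalues of real part $a$, and set
$$
\tA=AP+a(\Id-P),\qquad Z_n=\rho_n^{-\tA/a}(X_n-x^*).
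$$
If $d=1$, or more generally if $A$ is symmetric, then $Z_n=(X_n-x^*)/\rho_n$. In general the matrix power removes the rotations and logarithms caused by complex eigenvalues and Jordan blocks.

\begin{thm}\label{T4}{\bf(Moderate deviations for $a<1/2$)}
Assume {\rm(C1)--(C3)}, with $a<1/2$ and $\Gamma$ positive definite.
\begin{enumerate}[\rm(i)]
\item Condition \eqref{E} holds if and only if, for every moderate scale and every $r>0$,
$$
-\infty<\liminf_{n\to\infty}\frac{\log\pp(|Z_n|>r)}{n\rho_n^{1/a}}\le\limsup_{n\to\infty}\frac{\log\pp(|Z_n|>r)}{n\rho_n^{1/a}}<0 .
$$
\item Suppose that \eqref{E} holds and that $X_n-x^*$ satisfies the LDP with speed $n$ and some rate function $I$. Then, for every moderate scale, $Z_n$ satisfies the LDP with speed $n\rho_n^{1/a}$ and rate function
$$
J(z)=\sup_{\delta>0}\ \liminf_{T\to\infty,\ T\in\mathbb N}\ \inf\{TI(y):|T^APy-z|<\delta\}.
$$
This function vanishes only at $0$, and $J(t^{\tA}z)=tJ(z)$ for $t>0$. If $d=1$, the two limits
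\begin{equation}\label{cpm}
c_\pm=\lim_{y\downarrow0}\ y^{-1/a}\inf_{\pm z\ge y}I(z)
\end{equation}
exist in $(0,\infty)$, and $J(z)=c_\pm|z|^{1/a}$ for $\pm z\ge0$.
\item The hypotheses of {\rm(ii)} hold if the errors are bounded, centred and i.i.d., and $g$ is continuous and satisfies \eqref{sector} and $\langle x-y,g(x)-g(y)\rangle<0$ for $x\ne y$. In this case
\begin{equation}\label{I}
I(z)=\inf_\phi\int_0^1\Lambda^*\big(t\dot\phi(t)/b-g(x^*+\phi(t))\big)\,dt .
\end{equation}
Here $\Lambda^*$ is the Legendre transform of $\Lambda(\theta)=\log\ee e^{\langle\theta,U_1\rangle}$, and $\phi$ runs over the bounded, locally absolutely continuous functions on $(0,1]$ with $\phi(1)=z$.
\end{enumerate}
\end{thm}

In the setting of \cite{SYM} these theorems take the following form.

\begin{cor}\label{Cor}
Let $d=1$, and let the errors be bounded martingale differences with conditional variance $\sigma^2>0$. Suppose that $g''$ is bounded, $g'(x^*)<0$ and $K_1|x-x^*|\le|g(x)|\le K_2|x-x^*|$ for all $x$. Let $b_n\to\infty$, $r>0$ and $p_n(r)=\pp(h_n|X_{n+1}-x^*|>rb_n)$.
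\begin{enumerate}[\rm(i)]
\item If $a>1/2$ and $b_n=o(\sqrt n)$, then $\log p_n(r)\sim-r^2b_n^2/(2\sigma^2)$.
\item If $a=1/2$ and $b_n=o(\sqrt{n/\log n})$, then
$$
\log p_n(r)\sim-\frac{r^2b_n^2}{2\sigma^2}\cdot\frac{\log h_n}{\log(h_n/b_n)} .
$$
\item If $a<1/2$ and $b_n=o(n^a)$, then $c\,b_n^{1/a}\le-\log p_n(r)\le C\,b_n^{1/a}$ for large $n$. If, in addition, the errors are i.i.d.\ and $g$ is strictly decreasing, then
$$
\log p_n(r)\sim-\min\{c_+,c_-\}\,n\,(rb_n/h_n)^{1/a} .
$$
\end{enumerate}
Moreover, \eqref{old} holds if and only if \eqref{iff} does.
\end{cor}

\begin{rem}
Part (i) contains \cite[Theorem 2.3]{SYM}. Part (ii) shows that at the critical gain the variance in the central limit theorem does not give the correct rate. For $b_n=n^\kappa$ with $0<\kappa<1/2$, the limit in \eqref{old} is $-r^2/(2\sigma^2(1-2\kappa))$.
\end{rem}

\begin{rem}
For $a<1/2$ the rate is not determined by the variance, and the LDP hypothesis in Theorem \ref{T4}(ii) cannot simply be dropped. Take $d=b=1$, $x_0=0$, $g(x)=-ax$, and bounded, centred, nondegenerate i.i.d.\ errors. Lemma \ref{Lprod} below and the bound $\Lambda(u)\le C\min\{|u|,u^2\}$ give
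$$
\frac{\log\ee e^{\theta v_nZ_n}}{v_n}=\frac1{v_n}\sum_{k=1}^n\Lambda\Big(\theta\big(\tfrac k{v_n}\big)^{a-1}\big(1+O(\tfrac1k)\big)\Big)\to\int_0^\infty\Lambda(\theta t^{a-1})\,dt .
$$
By the G\"artner--Ellis theorem,
$$
c_\pm=a\Big(\frac1{1-a}\int_0^\infty\Lambda(\pm t^{a-1})\,dt\Big)^{-(1-a)/a}.
$$
Only indices $k$ comparable with $v_n$ contribute to this limit. Now take independent errors such that, for $j!\le k<(j+1)!$, the law of $U_k$ is $\frac12(\delta_{-1}+\delta_1)$ if $j$ is even and $\frac18(\delta_{-2}+6\delta_0+\delta_2)$ if $j$ is odd. The assumptions of Corollary \ref{Cor} hold with $\sigma=1$. The two moment generating functions satisfy $\cosh u<(1+\cosh^2u)/2$ for $u\ne0$. Hence, for $v_n=\sqrt n$, the sequence $v_n^{-1}\log\pp(|Z_n|>1)$ has different limits along $n=j!(j+1)!$ for even and for odd $j$.
\end{rem}

\begin{rem}
Condition (C2) allows the variance to depend on the state, as it does in urn models. For example, let $S_n$ be the elephant random walk with memory parameter $\mathsf p<1$ and a symmetric first step. Then $S_n/n$ satisfies \eqref{sa}, (C1)--(C3) and \eqref{E} with $b=\Gamma=1$ and $a=2(1-\mathsf p)$. For $\mathsf p=3/4$, Theorem \ref{T3} yields
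$$
\log\pp(S_n>n\rho_n)\sim-\frac{n\rho_n^2}{4\log(1/\rho_n)}
$$
at every moderate scale. The more precise expansion of Fan, Hu and Ma \cite{FHM} covers $O(\sqrt{\log n})$ standard deviations in this case. The exponent $1/a$ has a precedent in the same linear model: it appears in the tails of the superdiffusive limit law found by Gu\'erin, Laulin, Raschel and Simon \cite{GLRS}. Formulas of the type \eqref{I} are standard; see Franchini \cite{Fr} for urns. We include Theorem \ref{T4}(iii) only to verify the hypothesis of part (ii).
\end{rem}

\section{Proofs of main results}

Except in the proof of Corollary \ref{Cor}, we assume that $x^*=0$ and $b=1$. This amounts to replacing $X_n,g,U_n,\Gamma$ by $X_n-x^*$, $bg(x^*+\cdot)$, $bU_n$, $b^2\Gamma$. Write
$$
\Pi_{k,n}=\prod_{j=k+1}^n\Big(\Id-\frac Aj\Big),\qquad\Pi_{n,n}=\Id .
$$
The first two lemmas are standard.

\begin{lem}\label{Lprod}
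There is $k_0\ge1$ such that, for $n\ge k\ge k_0$,
$$
\Pi_{k,n}=(k/n)^A\big(\Id+O(1/k)\big),\qquad\|\Pi_{k,n}\|\le C(k/n)^a\big(1+\log(n/k)\big)^{\nu-1}.
$$
In particular, $\|\Pi_{k,n}\|\le C_\beta(k/n)^\beta$ for each $\beta<a$.
\end{lem}

\begin{proof}
For $j>2\|A\|$ we have $\log(\Id-A/j)=-A/j+O(j^{-2})$, and these matrices commute with one another and with $A$. Summing over $j$ gives the first formula. The bounds follow from the Jordan form of $A$.
\end{proof}

\begin{lem}\label{Lmart}
Let $\xi_k$, $m<k\le n$, be martingale differences in $\rr^d$ with $\ee[e^{|\xi_k|/K}|\FF_{k-1}]\le2$. Put $\Gamma_k=\ee[\xi_k\xi_k^\top|\FF_{k-1}]$ and $\psi_k(\theta)=\log\ee[e^{\langle\theta,\xi_k\rangle}|\FF_{k-1}]$. The following hold with constants depending only on $K$ and $d$.
\begin{enumerate}[\rm(i)]
\item If $|\theta|\le1/(2K)$, then $0\le\psi_k(\theta)\le C|\theta|^2$ and $|\psi_k(\theta)-\frac12\theta^\top\Gamma_k\theta|\le C|\theta|^3$.
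\item Let $\theta_k$ be deterministic with $|\theta_k|\le1/(4K)$, and put $S=\sum_k\langle\theta_k,\xi_k\rangle$ and $\Psi=\sum_k\psi_k(\theta_k)$. Then $\ee[e^{S-\Psi}|\FF_m]=1$ and, for every event $F$,
$$
\ee[e^{S-\Psi};F]\le\ee[e^S;F]\le\exp\Big(C\sum_k|\theta_k|^2\Big)\pp(F)^{1/2}.
$$
\item Let $N=\sum_kB_k\xi_k$ with deterministic matrices $B_k$. If $0\le\lambda\max_k\|B_k\|\le c$, then $\ee e^{\lambda|N|}\le2d\exp(C\lambda^2\sum_k\|B_k\|^2)$. For all $t>0$,
$$
\pp(|N|>t)\le2d\exp\Big(-c\min\Big\{\frac{t^2}{\sum_k\|B_k\|^2},\frac t{\max_k\|B_k\|}\Big\}\Big).
$$
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from Jensen's inequality and Taylor's formula, because $\ee[|\xi_k|^3e^{|\xi_k|/(2K)}|\FF_{k-1}]\le C$. Successive conditioning gives $\ee[e^{S-\Psi}|\FF_m]=1$ and $\ee e^{2S}\le\exp(C\sum_k|\theta_k|^2)$. The Cauchy--Schwarz inequality then proves (ii). For (iii), bound $e^{\lambda|N|}$ by the sum of the $2d$ terms $e^{\pm\lambda\sqrt dN_i}$ and apply (ii). The tail bound follows from Markov's inequality on optimizing over $\lambda$.
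\end{proof}

Under (C1) and (C3), set $f(x)=g(x)+Ax$ and $\xi_k=U_k\mathbf 1_{\{|X_{k-1}|\le r_0\}}$. Lemma \ref{Lmart} applies to these $\xi_k$, $k\ge2$. If $|X_k|\le r_0$ for $m\le k<n$, we have the usual decomposition (compare \cite{SYM,Zh})
\begin{equation}\label{dec}
X_n=\Pi_{m,n}X_m+Y_{m,n}+R_{m,n},
\end{equation}
where
$$
Y_{m,n}=\sum_{k=m+1}^n\frac{\Pi_{k,n}}k\,\xi_k,\qquad R_{m,n}=\sum_{k=m+1}^n\frac{\Pi_{k,n}}k\,f(X_{k-1}).
$$
Fix $\alpha\in(0,\min\{a,1/2\})$. When $a\le1/2$, choose it so that
$$
\mu:=\alpha(1+\eta)>a,
$$
and decrease $r_0$ so that $|f(x)|\le C|x|^{1+\eta}$ for $|x|\le r_0$. For $m\ge k_0$ define
$$
G_{m,\eps}=\big\{|Y_{m,k}|\le\eps(m/k)^\alpha\text{ for all }k>m\big\},\qquad H_{m,\eps}=G_{m,\eps}\cap\{|X_m|\le\eps\}.
$$
The next lemma controls the entire path after time $m$.

\begin{lem}\label{Ltube}
Assume {\rm(C1)} and {\rm(C3)}. There are $\eps_0\in(0,1)$ and $c_1,D>0$ with the following properties for each $\eps\in(0,\eps_0]$. For large $m$, $\pp(G_{m,\eps}^c)\le e^{-c_1\eps^2m}$. On $H_{m,\eps}$,
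\begin{equation}\label{tube}
|X_k|\le D\eps(m/k)^\alpha\le r_0\qquad\text{for all }k\ge m .
\end{equation}
If \eqref{E} holds, then $\pp(H_{m,\eps}^c)\le e^{-c(\eps)m}$ for some $c(\eps)>0$ and all large $m$.
\end{lem}

\begin{proof}
Take $\alpha<\alpha'<\min\{a,1/2\}$. By Lemma \ref{Lprod}, the weights $B_j=\Pi_{j,k}/j$, $m<j\le k$, satisfy
$$
\max_j\|B_j\|\le\frac Cm\Big(\frac mk\Big)^{\alpha'},\qquad\sum_j\|B_j\|^2\le\frac Cm\Big(\frac mk\Big)^{2\alpha'} .
$$
Lemma \ref{Lmart}(iii) therefore gives
$$
\pp(G_{m,\eps}^c)\le2d\sum_{k>m}e^{-c\eps^2m(k/m)^{\alpha'-\alpha}}\le2dm\int_1^\infty e^{-c\eps^2ms^{\alpha'-\alpha}}ds .
$$
This is at most $e^{-c\eps^2m/2}$ for large $m$, which proves both probability bounds.

We prove \eqref{tube} by induction on $k$. Suppose that it holds for the indices $m,\dots,k-1$, and that $|f(x)|\le\delta|x|$ for $|x|\le D\eps_0$. By \eqref{dec},
\begin{align*}
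|X_k|&\le(C_1+1)\eps\Big(\frac mk\Big)^\alpha+C\delta D\eps\sum_{j=m+1}^k\frac1j\Big(\frac jk\Big)^{\alpha'}\Big(\frac mj\Big)^\alpha\\
&\le(C_1+1+C_2\delta D)\,\eps\Big(\frac mk\Big)^\alpha,
\end{align*}
where $C_1,C_2$ depend only on $A,\alpha,\alpha'$. Take $D=C_1+2$ and $\delta=1/(C_2D)$. Since $f(x)=o(|x|)$, we can then choose $\eps_0\le r_0/D$ so small that the assumed bound on $f$ holds. The induction closes.
\end{proof}

\begin{lem}\label{Lnec}
Suppose that $\limsup_nv_n^{-1}\log\pp(|X_n|>\eps)<0$ for every $\eps>0$ and every moderate scale. Then \eqref{E} holds.
\end{lem}

\begin{proof}
In \eqref{speed}, $v_n/n$ is a continuous increasing function of $\rho_n$ that vanishes at $0+$. So every sequence with $v_n\to\infty$ and $v_n=o(n)$ is, for large $n$, the speed of a moderate scale. If \eqref{E} fails, then for some $\eps$ the numbers $\ell_n=-\log\pp(|X_n|>\eps)$ are $o(n)$ along a subsequence. Put $v_n=\sqrt{n(1+\ell_n)}$ on that subsequence and $v_n=\sqrt n$ elsewhere. Then $\ell_n/v_n\to0$ along the subsequence, a contradiction.
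\end{proof}

\begin{lem}\label{Lpath}
Assume \eqref{sector}, and let $0<\kappa<a_\infty$. There is a constant $C$ such that, for arbitrary values of the errors and all $n\ge1$,
$$
|X_n|\le C+\frac Cn\sum_{k=1}^n\Big(\frac kn\Big)^{\kappa-1}|U_k| .
$$
In particular, a deterministic bound on the errors gives one on $(X_n)$.
\end{lem}

\begin{proof}
Fix $\kappa'\in(\kappa,a_\infty)$. There is an integer $k_1>\kappa$ such that, for $k>k_1$ and all $x$ outside a fixed ball,
$$
|x+g(x)/k|^2\le(1-2\kappa'/k+K_2^2/k^2)|x|^2\le(1-\kappa/k)^2|x|^2 .
$$
Since $g$ is bounded on that ball, $|X_k|\le(1-\kappa/k)|X_{k-1}|+(C+|U_k|)/k$ for $k>k_1$. Also $|X_{k_1}|\le C(1+\sum_{k\le k_1}|U_k|)$ by \eqref{sector}. Iteration gives the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
Apply Lemma \ref{Lpath} with $\kappa>1/p$. By H\"older's inequality,
$$
|X_n|\le C+C\Big(\frac1n\sum_{k\le n}|U_k|^p\Big)^{1/p}.
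$$
Markov's inequality gives $\pp(\sum_{k\le n}|U_k/K|^p>2n)\le2^ne^{-2n}$. Hence there is $R$ such that $\pp(|X_n|>R)\le e^{-n}$ for all $n$. After enlarging $K$, we may also assume that $\ee[e^{|U_k|/K}|\FF_{k-1}]\le2$.

Given $\eps>0$, choose $\delta\in(0,1)$ with $R^2\delta^{2K_1}<\eps^2/4$, and put $m=\lceil\delta n\rceil$. For large $n$ the numbers $\pi_k=\prod_{j=k+1}^n(1-2K_1/j)$, $m\le k\le n$, lie in $[0,1]$, and $\pi_m\to\delta^{2K_1}$. By \eqref{sector},
$$
|X_k|^2\le\Big(1-\frac{2K_1}k\Big)|X_{k-1}|^2+\frac2k\langle X_{k-1},U_k\rangle+\frac2{k^2}\big(K_2^2|X_{k-1}|^2+|U_k|^2\big).
$$
Outside an event of probability at most $Ce^{-m}$ we have $|X_k|\le R$ for all $k\ge m$, and then
$$
|X_n|^2\le\pi_mR^2+\frac Cm+\sum_{k=m+1}^n\frac{2\pi_k}k\langle X_{k-1},U_k\rangle\mathbf 1_{\{|X_{k-1}|\le R\}}+\frac2{m^2}\sum_{k\le n}|U_k|^2 .
$$
The first two terms add up to at most $\eps^2/3$ for large $n$. By Lemma \ref{Lmart}(iii), the third exceeds $\eps^2/3$ with probability at most $2e^{-cn}$. For $\zeta>0$, outside an event of probability at most $e^{-n}+2ne^{-\zeta n/K}$, we have $\sum_{k\le n}|U_k|\le2Kn$ and $\max_{k\le n}|U_k|\le\zeta n$. The last term is then at most $4K\zeta/\delta^2$, which is less than $\eps^2/3$ for small $\zeta$. This proves \eqref{E}.
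\end{proof}

In the next three proofs we drop the index $n$ from $v_n$, $\rho_n$ and $m_n$.

\begin{proof}[\bf Proof of Theorem \ref{T2}]
Fix $\eps\le\eps_0$ and write $H=H_{m,\eps}$. Since $m/v\to\infty$, Lemma \ref{Ltube} gives $v^{-1}\log\pp(H^c)\to-\infty$. On $H$ we have $U_k=\xi_k$ for $k>m$, so it suffices to treat $\sum_kB_{k,n}\xi_k$.

Fix $\theta\in\rr^d$ and use Lemma \ref{Lmart} with $\theta_k=vB_{k,n}^\top\theta$. By assumption, $\max_k|\theta_k|\to0$ and $\sum_k|\theta_k|^2=O(v)$. Part (ii) of that lemma gives
$$
\ee[e^S;H^c]\to0,\qquad\ee[e^{S-\Psi};H]\to1 .
$$
Part (i), (C2) and \eqref{tube} show that $\Psi\ge0$ and that, uniformly on $H$,
$$
\big|\Psi/v-\tfrac12\theta^\top V\theta\big|\le C|\theta|^2\omega(2D\eps)+o(1).
$$
Now $\ee e^S=\ee[e^{S-\Psi}e^\Psi;H]+o(1)$. Letting $n\to\infty$ and then $\eps\to0$, we obtain $v^{-1}\log\ee e^S\to\frac12\theta^\top V\theta$. The limit is finite and differentiable on $\rr^d$, so the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives the LDP with its Legendre transform $I_V$ as rate function.
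\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
Since $\inf_{|z|\ge1}I_V(z)>0$, the necessity of \eqref{E} follows from Lemma \ref{Lnec}. Assume \eqref{E}, fix a moderate scale, and put $L=\log\rho^{-2}$, so that $v=n\rho^2/L^q$. If $a>1/2$, fix $1/2<\beta<\beta'<\min\{a,1\}$. We restart the recursion at
$$
m=\lceil n\rho^{1/\beta}\rceil\quad\text{if }a>1/2,\qquad\quad m=\lceil v\sqrt L\rceil\quad\text{if }a=1/2 .
$$
In both cases $m/v\to\infty$ and $T_n:=\log(n/m)\to\infty$. If $a=1/2$, then $T_n\sim L$.

{\bf Step 1: the linear term.} Let $B_{k,n}=\Pi_{k,n}/(k\rho)$. The intervals $[\log\frac nk,\log\frac n{k-1}]$, $m<k\le n$, partition $[0,T_n]$ and have length $k^{-1}(1+O(1/k))$. For $s$ in the $k$th interval, Lemma \ref{Lprod} gives
$$
\sqrt v\,B_{k,n}=(kL^q)^{-1/2}\,\Phi(s)\big(\Id+O(1/k)\big).
$$
For $T\ge1$, both $\sup_{s\le T}\|\Phi(s)\|^2$ and $\int_0^T\|\Phi(s)\|^2ds$ are at most $CT^q$. It follows that $v^2\max_k\|B_{k,n}\|^2\le Cv/m\to0$, that $v\sum_k\|B_{k,n}\|^2\le C$, and that
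$$
v\sum_kB_{k,n}\Gamma B_{k,n}^\top=\frac1{L^q}\int_0^{T_n}\Phi(s)\Gamma\Phi(s)^\top ds+O(1/m)\to V .
$$
By Theorem \ref{T2} and its proof, $Y_{m,n}/\rho$ satisfies the required LDP. Exponentially equivalent sequences satisfy the same LDP \cite[Theorem 4.2.13]{DZ}, so it remains to prove that
\begin{equation}\label{equiv}
\frac1v\log\pp\big(|X_n-Y_{m,n}|>\zeta\rho\big)\to-\infty\qquad\text{for every }\zeta>0 .
\end{equation}
As $m/v\to\infty$, Lemma \ref{Ltube} allows us to work on $H_{m,\eps}$ for any fixed $\eps\le\eps_0$.

{\bf Step 2: the remainder for $a=1/2$.} On $H_{m,\eps_0}$, by \eqref{dec}, \eqref{tube} and the inequality $\mu>1/2$,
\begin{align*}
|X_n-Y_{m,n}|&\le CL^{\nu-1}\Big[\Big(\frac mn\Big)^{1/2}+\sum_{k>m}\frac1k\Big(\frac kn\Big)^{1/2}\Big(\frac mk\Big)^\mu\Big]\\
&\le CL^{\nu-1}(m/n)^{1/2}\le C\rho L^{-1/4}.
\end{align*}
This proves \eqref{equiv}.

{\bf Step 3: the remainder for $a>1/2$.} The constants in this step do not depend on $\eps$. On $H_{m,\eps}$ we have $|f(X_j)|\le\delta|X_j|$ for $j\ge m$, where $\delta=\delta(\eps)>0$ tends to zero with $\eps$. By \eqref{dec}, for $m\le k\le n$,
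\begin{equation}\label{gron}
|X_k-Y_{m,k}|\le C\Big(\frac mk\Big)^{\beta'}+C\delta\sum_{j=m}^{k-1}\frac1j\Big(\frac jk\Big)^{\beta'}|X_j| .
\end{equation}
Introduce
$$
W_X=\sum_{k=m}^n\frac1k\Big(\frac kn\Big)^\beta|X_k|,\qquad W_Y=\sum_{k=m}^n\frac1k\Big(\frac kn\Big)^\beta|Y_{m,k}| .
$$
We have $\sum_{k\ge j}k^{-1}(k/n)^\beta(j/k)^{\beta'}\le C(j/n)^\beta$ and $(m/n)^\beta\sim\rho$. Summing \eqref{gron} therefore gives $W_X\le W_Y+C\rho+C\delta W_X$. For small $\eps$ this yields $W_X\le2W_Y+C\rho$. Then \eqref{gron} with $k=n$ gives
\begin{equation}\label{rem}
|X_n-Y_{m,n}|\le o(\rho)+C\delta(\rho+W_Y).
\end{equation}

To estimate $W_Y$, write $vW_Y/\rho=\sum_kw_k\sqrt{vk}\,|Y_{m,k}|$ with $w_k=k^{-1}(k/n)^{\beta-1/2}$. The sum of the $w_k$ is bounded by a constant $w$. The coefficient of $\xi_j$ in $\sqrt{vk}\,Y_{m,k}$ has norm at most $C\sqrt{v/j}\,(j/k)^{\beta-1/2}$. These bounds do not exceed $C\sqrt{v/m}\to0$, and their squares add up to at most $Cv$. By Jensen's inequality and Lemma \ref{Lmart}(iii), for large $n$,
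$$
\ee e^{vW_Y/\rho}\le\max_{m\le k\le n}\ee\exp\big(w\sqrt{vk}\,|Y_{m,k}|\big)\le2d\,e^{Cv}.
$$
Together with \eqref{rem}, this shows that the upper limit in \eqref{equiv} is at most $C-c\zeta/\delta(\eps)$. Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T4}]
Write $M_n=(n/v)^{\tA}$, so that $Z_n=M_nX_n$. All eigenvalues of $\tA$ have real part $a$, hence $\|t^{\tA}\|\to0$ as $t\to0$. In particular, $|X_n|>\eps$ implies $|Z_n|>1$ for large $n$, and the necessity of \eqref{E} in (i) follows from Lemma \ref{Lnec}. In Steps 1--3 we assume \eqref{E}. We shall use repeatedly that, for $t>0$,
\begin{equation}\label{scal}
\text{replacing }\rho\text{ by }t^a\rho\text{ turns }(v,Z_n)\text{ into }(tv,\,t^{-\tA}Z_n).
\end{equation}

{\bf Step 1: approximation and upper bound.} Choose $a'\in(a,\min\{1/2,\mu\})$ so close to $a$ that no eigenvalue of $A$ has real part in $(a,a']$. By Lemma \ref{Lprod}, for large $n$ and $v\le k\le n$,
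\begin{equation}\label{MP}
M_n\Pi_{k,n}=\Big[\Big(\frac kv\Big)^AP+\Big(\frac kv\Big)^aO\Big(\Big(\frac kn\Big)^{a'-a}\Big)\Big]\big(\Id+O(1/k)\big).
\end{equation}
In particular, $\|M_n\Pi_{k,n}\|\le C(k/v)^{a'}$.

Let $1\le T_0\le T$, $m=\lceil Tv\rceil$ and $H=H_{\lceil T_0v\rceil,\eps_0}$. The constants below do not depend on $T_0$, $T$ or the scale. For large $n$ we have $\pp(H^c)\le e^{-cT_0v}$. By \eqref{MP}, $M_n\Pi_{m,n}\to T^AP$. On $H$, formula \eqref{dec} holds, $|X_m|\le r_0$, and
$$
|M_nR_{m,n}|\le C\sum_{k>m}\frac1k\Big(\frac kv\Big)^{a'}\Big(\frac{T_0v}k\Big)^\mu\le CT_0^\mu T^{a'-\mu}.
$$
Since $a'<1/2$, Lemma \ref{Lmart}(iii) gives
$$
\pp(|M_nY_{m,n}|>t)\le2d\exp\big(-cv\min\{t^2T^{1-2a'},\,tT^{1-a'}\}\big).
$$
Letting $n$, then $T$, then $T_0$ tend to infinity, we obtain for every $\zeta>0$
\begin{equation}\label{good}
\lim_{T\to\infty}\limsup_{n\to\infty}\frac1v\log\pp\big(|Z_n-T^APX_{\lceil Tv\rceil}|>\zeta\big)=-\infty .
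\end{equation}
Taking instead $T_0=T$ and $t=T^{a'}$, we obtain
\begin{equation}\label{tight}
\limsup_{n\to\infty}\frac1v\log\pp\big(|Z_n|>CT^{a'}\big)\le-cT,\qquad T\ge1 .
\end{equation}
Thus $(Z_n)$ is exponentially tight. Given $r>0$, choose $t$ with $C\|t^{\tA}\|\le r$. Then $|Z_n|>r$ implies $|t^{-\tA}Z_n|>C$. The upper bound in (i) follows from \eqref{scal} and \eqref{tight} with $T=1$.

{\bf Step 2: lower bound.} Fix a unit vector $u$ with $P^\top u=u$. Put $m=\lceil v\rceil$ and
$$
N=\langle u,M_nY_{m,n}\rangle=\sum_{k=m+1}^n\langle z_k,\xi_k\rangle,\qquad z_k=\frac1k(M_n\Pi_{k,n})^\top u .
$$
By \eqref{MP}, $kz_k=((k/v)^A)^\top u+o(1)$ uniformly for $m<k\le2m$. Together with the bound following \eqref{MP}, this gives
$$
\max_k|z_k|\le C/v,\qquad c/v\le\sum_k|z_k|^2\le C/v .
$$
Apply Lemma \ref{Lmart} with $\theta_k=\lambda vz_k$ for a small $\lambda>0$, so that $S=\lambda vN$. Let $F=\{|X_m|\le\eps^2\}$ and $G=G_{m,\eps}$. For small $\eps$ and large $n$, (C2) and \eqref{tube} give $\Gamma_k\ge\Gamma/2$ on $F\cap G$ for all $k>m$. Therefore $\Psi\ge c_2\lambda^2v$ on $F\cap G$, with $c_2>0$ independent of $\lambda$ and $\eps$. Since $F\in\FF_m$,
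$$
\ee[e^{S-\Psi};F\cap G]\ge\pp(F)-\exp\big(C\lambda^2v-c_1\eps^2v/2\big).
$$
Take $\lambda=c_3\eps$ with a sufficiently small constant $c_3$. The right side then tends to $1$. Hence the event $F'=F\cap G\cap\{N>c_2\lambda/2\}$ satisfies
$$
\ee[e^S;F']\ge\tfrac12e^{c_2\lambda^2v}-e^{c_2\lambda^2v/2}\ge1
$$
for large $n$, and Lemma \ref{Lmart}(ii) gives $\pp(F')\ge e^{-Cv}$.

On $F'$ we have $|M_n\Pi_{m,n}X_m|\le C\eps^2$ and, by \eqref{tube}, $|M_nR_{m,n}|\le C\eps^{1+\eta}$. Consequently
$$
\langle u,Z_n\rangle>c_2c_3\eps/2-C\eps^2-C\eps^{1+\eta}=:y\qquad\text{on }F' .
$$
Fix $\eps$ so small that $y>0$. This choice does not depend on the scale, and
\begin{equation}\label{low}
\liminf_{n\to\infty}\frac1v\log\pp\big(\langle u,Z_n\rangle>y\big)>-\infty .
\end{equation}
Given $r>0$, choose $t$ so large that $r\|t^{-\tA}\|\le y$. Then $|t^{-\tA}Z_n|>y$ implies $|Z_n|>r$. By \eqref{scal} and \eqref{low}, the proof of (i) is complete.

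{\bf Step 3: proof of (ii).} By the contraction principle, $T^APX_{\lceil Tv\rceil}$ satisfies the LDP with speed $v$ and rate function $J_T(z)=\inf\{TI(y):T^APy=z\}$. By \eqref{good}, these sequences are exponentially good approximations of $Z_n$. In this situation \cite[Theorem 4.2.16(a)]{DZ} states that $Z_n$ satisfies the weak LDP with rate function
$$
\sup_{\delta>0}\ \liminf_{T\to\infty,\ T\in\mathbb N}\ \inf_{|z'-z|<\delta}J_T(z')=J(z).
$$
Exponential tightness upgrades this to the full LDP with a good rate function \cite[Lemma 1.2.18]{DZ}. By (i), $J(z)>0$ for $z\ne0$, and so $J(0)=0$. The function $J$ is the same for all scales. Thus \eqref{scal} and the uniqueness of rate functions give $J(t^{\tA}z)=tJ(z)$.

Let $d=1$ and define $c_\pm=J(\pm1)>0$. Homogeneity gives $J(z)=c_\pm|z|^{1/a}$ for $\pm z\ge0$, and \eqref{low} with $u=\pm1$ gives $c_\pm<\infty$. It remains to prove \eqref{cpm}. For $0<\zeta<1/2$, outside the event in \eqref{good},
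$$
Z_n>1+\zeta\ \Rightarrow\ T^aX_{\lceil Tv\rceil}\ge1,\qquad T^aX_{\lceil Tv\rceil}>1-\zeta\ \Rightarrow\ Z_n\ge1-2\zeta .
$$
Comparing the two LDPs, we find for all sufficiently large real $T$ that
$$
c_+(1-2\zeta)^{1/a}\le T\inf_{z\ge T^{-a}}I(z)\le c_+(1+\zeta)^{1/a}.
$$
This proves \eqref{cpm} for $c_+$. The argument for $c_-$ is symmetric.

{\bf Step 4: proof of (iii).} Theorem \ref{T1}, applied with the natural filtration, gives \eqref{E}. Suppose that $|U_1|\le K_u$. Let $\mathcal K$ be the set of $K_u$-Lipschitz maps $w:[0,1]\to\rr^d$ with $w(0)=0$; it is compact in the uniform norm. For $w\in\mathcal K$, let $\Xi_n(w)$ be the value of $X_n$ produced by the errors $U_k=n\big(w(\frac kn)-w(\frac{k-1}n)\big)$.

Let $n_j\to\infty$ and $w_j\to w$ in $\mathcal K$, and let $\phi_j(t)=X_{\lfloor n_jt\rfloor}$ be the corresponding paths. They are uniformly bounded by Lemma \ref{Lpath}. The recursion gives $kX_k=\sum_{i<k}(X_i+g(X_i))+\sum_{i\le k}U_i$, and hence, uniformly in $t\in[0,1]$,
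$$
t\phi_j(t)=\int_0^t\big(\phi_j(s)+g(\phi_j(s))\big)ds+w_j(t)+O(1/n_j).
$$
By the Arzel\`a--Ascoli theorem, every subsequence of $(\phi_j)$ has a further subsequence that converges pointwise on $(0,1]$. By dominated convergence, the limit is a bounded, locally Lipschitz solution of
\begin{equation}\label{ode}
t\dot\phi(t)=g(\phi(t))+\dot w(t)\qquad\text{a.e. on }(0,1].
\end{equation}

Such a solution is unique. Indeed, if $\phi$ and $\chi$ are two of them, then $\Delta=|\phi-\chi|^2$ satisfies $t\dot\Delta=2\langle\phi-\chi,g(\phi)-g(\chi)\rangle\le0$. If $\Delta(t_0)>0$, then $\Delta\ge\Delta(t_0)$ on $(0,t_0]$. Strict monotonicity of $g$ and compactness give $t\dot\Delta\le-c$ there. Thus $\Delta(t)\to\infty$ as $t\to0$, which contradicts boundedness.

Write $\Xi(w)=\phi(1)$ for this solution. We have shown that $\Xi_{n_j}(w_j)\to\Xi(w)$ whenever $n_j\to\infty$ and $w_j\to w$. Since $\mathcal K$ is compact, $\Xi$ is continuous and $\Xi_n\to\Xi$ uniformly.

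Finally, let $\bar w_n\in\mathcal K$ be the polygonal line with $\bar w_n(k/n)=n^{-1}\sum_{i\le k}U_i$. Mogulskii's theorem \cite[Theorem 5.1.2 and Lemma 5.1.4]{DZ} states that $\bar w_n$ satisfies the LDP in the uniform norm with speed $n$ and rate function $\int_0^1\Lambda^*(\dot w)\,dt$. We have $X_n=\Xi_n(\bar w_n)=\Xi(\bar w_n)+o(1)$, with a deterministic bound on the error. The contraction principle and \eqref{ode} give the LDP for $X_n$ with rate function \eqref{I}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{Cor}]
The continuous function $g$ vanishes only at $x^*$ and $g'(x^*)<0$, so \eqref{sector} holds. Theorem \ref{T1} gives \eqref{E}. Conditions (C1)--(C3) hold with $\Gamma=\sigma^2$ and $\eta=1$. Since $h_n^{-2}=b^2\sum_{k\le n+1}k^{-2}\Pi_{k,n+1}^2$, Lemma \ref{Lprod} shows that
$$
h_n^{-2}\sim\frac{b^2}{(2a-1)n},\qquad h_n^{-2}\sim\frac{b^2\log n}n,\qquad cn^{-2a}\le h_n^{-2}\le Cn^{-2a}
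$$
in cases (i), (ii) and (iii) respectively. In each case the hypothesis on $b_n$ says that $\rho_{n+1}:=b_n/h_n\to0$.

In case (i), $V=b^2\sigma^2/(2a-1)$ and $v_{n+1}\sim b^2b_n^2/(2a-1)$. In case (ii), $V=b^2\sigma^2$ and
$$
v_{n+1}\sim b^2b_n^2\,\frac{\log h_n}{\log(h_n/b_n)}\to\infty .
$$
Both claims follow, since Theorem \ref{T3} gives $\log p_n(r)\sim-r^2v_{n+1}/(2V)$. In case (iii), $v_{n+1}\sim n(b_n/h_n)^{1/a}$ is of order $b_n^{1/a}$, and Theorem \ref{T4} applies.

It remains to identify when \eqref{old} holds. If $b_n/h_n\not\to0$, then $p_n(r)=0$ along a subsequence for large $r$, because $(X_n)$ is bounded by Lemma \ref{Lpath}. So \eqref{old} fails. Suppose that $b_n/h_n\to0$. Then \eqref{old} holds in case (i), and it fails in case (iii) because $1/a>2$. In case (ii) it holds exactly when $\log b_n/\log h_n\to0$, that is, when $\log b_n=o(\log n)$. This is \eqref{iff}.
\end{proof}

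\end{document}
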